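# Nearest Neighbor Condensation with Free Prototypes Is ∃ℝ-Complete in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor condensation asks for $k$ labeled prototypes whose nearest neighbor rule classifies $n$ training points correctly. When the prototypes must be training points, the planar problem is NP-complete and can be solved in $n^{O(\sqrt k)}$ time. Chitnis (2022) proved this running time optimal under the Exponential Time Hypothesis (ETH). Many methods, including learning vector quantization and nearest centroid classification, instead allow prototypes anywhere. We determine the complexity of this version in the Euclidean plane:

- It is $\exists\mathbb R$-complete, even for polynomially bounded integer coordinates. Hence it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. Unconditionally, the prototypes of a smallest classifier can require $2^{n^{\Omega(1)}}$ bits.
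- Under ETH it has no $f(k)\cdot n^{o(k)}$ time algorithm, for coordinates of $O(k\log n)$ bits. The generic $n^{O(k)}$ time algorithm from real algebraic geometry is therefore optimal.

Both results hold with two labels. They also hold with one prototype per class, although adding a bias to each prototype turns that case into linear programming. Thus the "limited blessing of low dimensionality" enjoyed by condensation disappears, already in dimension two, once the prototypes are free.

**Keywords:** nearest neighbor condensation, prototype learning, existential theory of the reals, exponential time hypothesis

## 1. Introduction

**Motivation and Problem Statement:** A nearest neighbor classifier is a list of labeled points, called *prototypes*. A shorter list takes less memory and answers queries faster. Hart (1968) asked for the shortest list of training points that classifies the whole training set correctly. This is the NEAREST NEIGHBOR CONDENSATION (NNC) problem.

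The classifier itself does not need its prototypes to be training points. Prototype merging (Chang, 1974), learning vector quantization (Kohonen, 1990) and nearest centroid rules all place them freely. Finding the smallest nearest neighbor classifier that fits the data is therefore the following problem.

> **$k$-Free-NNC**
> *Input*: A set $T\subset\mathbb Z^2$ of $n$ labeled points.
> *Parameter*: An integer $k\le n$.
> *Question*: Is there a set $C\subset\mathbb R^2$ of at most $k$ labeled prototypes that is *consistent* with $T$, i.e., such that for each $t\in T$ every Euclidean nearest neighbor of $t$ in $C$ has the label of $t$?

**Related Work:** Planar NNC is NP-complete (Wilfong, 1991). Biniaz et al. (2019) solve it in $n^{O(\sqrt k)}$ time by guessing a separator of the Voronoi diagram of the solution. Chitnis (2022) showed that ETH excludes $f(k)\cdot n^{o(k^{1-1/d})}$ time in dimension $d$, using the framework of Marx and Sidiropoulos (2014). For $k$-center, such savings survive when the centers are free: the optimal running time is $n^{\Theta(k^{1-1/d})}$ (Agarwal and Procopiuc, 2002; Blank et al., 2026).

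For free prototypes, the closest hardness result we know is by Heath and Kasif (1993). They prove it NP-hard to find the fewest sites whose Voronoi diagram contains every edge of a given planar tessellation. Other work studies the expressive power of these classifiers (Gunn and Kuncheva, 2019; Hajnal et al., 2022). We are not aware of an earlier result on membership in NP or on the optimal exponent.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP and is believed to be larger (see Schaefer et al., 2024). Training neural networks is $\exists\mathbb R$-complete (Abrahamsen et al., 2021; Bertschinger et al., 2023), by reductions that fit real target values exactly. Realizability of Delaunay triangulations is $\exists\mathbb R$-hard in unbounded dimension (Adiprasito et al., 2015). Our problem lives in the plane and has only strict inequalities.

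**Our Results:** Each statement below holds for instances with two labels. Each also holds for instances with $k$ labels, where every class gets exactly one prototype.

**Theorem 1** The $k$-Free-NNC problem is $\exists\mathbb R$-complete, even if all coordinates are bounded by a polynomial in $n$.

The *margin* of a consistent set is the minimum, over the training points, of the distance to the nearest wrong prototype minus the distance to the nearest correct one.

**Corollary 1** There are a constant $c>0$ and infinitely many yes-instances with polynomially bounded coordinates such that every rational solution has a coordinate of at least $2^{n^c}$ bits, and every solution has margin at most $2^{-2^{n^c}}$.

Once the prototypes' labels are fixed, consistency is a Boolean combination of $O(nk^2)$ quadratic inequalities in $2k$ unknowns. So the problem can be solved in time $n^{O(k)}$ times a polynomial in the bit length (Renegar, 1992). This is optimal.

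**Theorem 2** Under ETH, there is no function $f$ for which $k$-Free-NNC can be solved in $f(k)\cdot n^{o(k)}$ time, even if all coordinates have $O(k\log n)$ bits.

Our starting point is the construction of Chitnis (2022). It has one prototype per grid cell, coordinates mirrored from cell to cell, and border points that compare adjacent prototypes. A comparison of two $x$-coordinates is disturbed by the squares of the $y$-coordinates, and that construction makes the disturbance negligible. We use it to multiply. Along a row of comparisons the linear terms cancel, leaving an inequality of the form $y_1^2-y_2^2+y_3^2-\dots>0$.

Computing with infinitesimal motions is an idea of Abrahamsen et al. (2020) and Miltzow and Schmiermann (2021). The cancellation resembles the stress arguments of second-order rigidity (Connelly and Whiteley, 1996). The theorem of Miltzow and Schmiermann assumes exact addition, whereas we cannot enforce any equation, because our solution sets are open. We instead make the tolerance one of the unknowns, and force it to exceed all errors of the construction.

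**Organization of the paper:** Section 2.1 builds the gadgets and the main reduction. Sections 2.2 and 2.3 prove its two directions, and Section 2.4 deduces Theorem 1 and Corollary 1. Section 3 proves Theorem 2 with the same gadgets.

**Notation:** Points and vectors of the plane are bold, $|\cdot|$ is the Euclidean norm, and $\mathbf d^\perp$ is $\mathbf d$ turned by $90^\circ$. The integer $L$ is always at least a sufficiently large absolute constant $L_0$. Constants hidden in $O(\cdot)$ are absolute unless we say otherwise.

## 2. ∃ℝ-Hardness of $k$-Free-NNC

We reduce from the following problem.

**Definition 1** An instance $\mathcal I$ of SIMPLE ORDER TYPE assigns a sign $\pm1$ to each triple $h_1<h_2<h_3$ from $\{1,\dots,m\}$. A *realization* is a sequence of $m$ points in the plane in which every triple is non-collinear and has the prescribed orientation.

**Theorem 3** (Mnëv, 1988; Shor, 1991; see Matoušek, 2014) Deciding whether $\mathcal I$ has a realization is $\exists\mathbb R$-complete.

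**Theorem 4** (Goodman et al., 1989) For infinitely many $m$ there is a realizable $\mathcal I$ all of whose integer realizations have a coordinate of $2^{\Omega(m)}$ bits.

Let $X_1,\dots,X_{2m}$ be the coordinates of the unknown points. An orientation is the sign of a $2\times2$ determinant. So each triple gives a condition

$$AB+A'B'>0,\tag{1}$$

where each of $A,B,A',B'$ is the difference of two variables.

### 2.1. Construction of the $k$-Free-NNC instance

#### 2.1.1. Boards and pins:

A *board* is a rectangle of *cells* $v=(i,j)\in\mathbb Z^2$ with at most $L$ cells on a side. Cell $v$ has the square $Q_v=(2i,2j)+[-1,1]^2$ and the color $(i+j)\bmod 2$. A side shared by two squares is a *wall*. The *ports* of a wall are its midpoint and its two points at distance $1/2$ from the midpoint.

Some cells are *marked*. The *home* $\mathbf o_v$ of $v$ is $(2i,2j)$ if $v$ is unmarked and $(2i+\theta,2j)$ if it is marked, where $\theta=L^{-4}$. A *placement* chooses a point $\mathbf c_v=\mathbf o_v+\mathbf u_v$ for each cell. We call $\mathbf u_v$ its *displacement*.

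A *pin* is a triple $(\mathbf p,v,w)$, where $\mathbf p$ is within $2L^{-3}$ of a port of the wall between $v$ and $w$. Its *owner* is $v$, and it *holds* if $|\mathbf p-\mathbf c_v|<|\mathbf p-\mathbf c_w|$. The next lemma turns any system of pins into a training set.

**Lemma 1** Let $\Pi$ be a set of pins, with coordinates that are multiples of $1/D$, on a board with $k$ cells. In polynomial time one can compute a two-labeled set $T$ of $O(k(k+|\Pi|))$ points, with coordinates that are multiples of $1/(10L^5D)$, such that:

1. Any consistent set of at most $k$ prototypes can be indexed by the cells to give a placement satisfying $\Pi$.
2. Any placement satisfying $\Pi$ with all $|\mathbf u_v|\le L^{-3}$ is consistent with $T$, when labeled by color.

The same is true with $k$ labels, one for each cell.

**Proof** Let $\xi=1/(10L)$. Each cell $v=(i,j)$ owns a *witness* $\mathbf t_v=(2i+\xi,2j)$. Call witnesses and pin points *essential*, and label each with its owner's color. We may assume that no point has two owners, since otherwise $\Pi$ is contradictory and any no-instance will do.

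Let $\mathbf q$ be essential with owner $w$, and let $v\ne w$ have the same color as $w$. We find a point of the segment $\mathbf t_v\mathbf q$ that lies well inside a square of the other color.

Put the origin at the center of $Q_v$, and let $\mathbf g=(g_1,g_2)\in\{\pm1\}^2$ be a corner of $Q_v$. If $\mathbf q$ is exactly a port $(a,b)$, then

$$\det(\mathbf q-\mathbf t_v,\ \mathbf g-\mathbf t_v)=(ag_2-bg_1)+\xi(b-g_2).$$

Both brackets are multiples of $1/2$, and the last term has absolute value at most $1/4$. They do not both vanish, since a port is not a corner. So the determinant has absolute value at least $\xi/2$. If $\mathbf q$ is a witness $(a+\xi,b)$, the determinant is $(ag_2-bg_1)+\xi b$, and the same bound holds because $(a,b)\ne(0,0)$. Moving $\mathbf q$ by $2L^{-3}$ leaves a bound of $\xi/4$.

As $|\mathbf q-\mathbf t_v|\le3L$, the segment stays at distance at least $\beta=\xi/(12L)$ from the corners of $Q_v$. It therefore leaves $Q_v$ through a wall, at an angle of at least $30^\circ$ and at distance at least $\beta$ from $Q_w$. It continues for at least another $\beta/2$, where it is at depth at least $\beta/4$ in the adjacent square. Hence one of the points $\mathbf t_v+hL^{-4}(\mathbf q-\mathbf t_v)$, with $h\in\{0,\dots,L^4\}$, has depth at least $\beta/8$ in that square. Add it to $T$ as a *blocker*, labeled with the color of that square. Do this for all pairs $(\mathbf q,v)$.

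For (1), closed Voronoi cells are convex, and in a consistent set each contains training points of one label only. By the blockers, no prototype is nearest both to $\mathbf t_v$ and to an essential point with another owner. So the $k$ witnesses have distinct nearest prototypes $\mathbf c_v$, and these are all the prototypes. An essential point owned by $w$ then has $\mathbf c_w$ as its unique nearest prototype, so all pins hold.

For (2), witnesses and blockers have depth $\Omega(L^{-2})$ in their squares, while each prototype is within $2L^{-3}$ of the center of its square. These points are therefore classified correctly. A port is within distance $1.2$ of the two centers beside its wall and at least $1.8$ from all others. So a pin point is classified correctly whenever its pin holds.

For $k$ labels, label each essential point by its owner and omit the blockers. ■

#### 2.1.2. Adding clamps:

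We next force the prototypes to lie near their homes. As in the recognition of Voronoi diagrams (Ash and Bolker, 1985), we use the fact that neighboring sites are reflections of each other.

Fix the wall between $v$ and $w$, and let $\mathbf d=\mathbf o_w-\mathbf o_v$. Its *mirror* is the bisector of $\mathbf o_v$ and $\mathbf o_w$. The mirror contains the points

$$\mathbf p_h=\tfrac12(\mathbf o_v+\mathbf o_w)+\tfrac h4\mathbf d^\perp,\qquad h\in\{-1,0,1\},$$

each within $\theta$ of a port. Let $\sigma$ be the linear part of the reflection in the mirror. The *defect* of the wall is $\mathbf z=\mathbf u_w-\sigma\mathbf u_v$.

An *$\epsilon$-link* at a point $\mathbf p$ of the mirror consists of the pins $(\mathbf p-\epsilon\mathbf d,v,w)$ and $(\mathbf p+\epsilon\mathbf d,w,v)$. It holds exactly when

$$\big|\,|\mathbf p-\mathbf c_v|^2-|\mathbf p-\mathbf c_w|^2\big|<2\epsilon\langle\mathbf d,\mathbf c_w-\mathbf c_v\rangle.\tag{2}$$

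If both displacements are at most $1/L$, the right side lies between $7\epsilon$ and $9\epsilon$. An *$\epsilon$-clamp* consists of $\epsilon$-links at $\mathbf p_{-1}$ and $\mathbf p_1$.

An *anchor* is a $2\times2$ block of cells, exactly one of which is marked. Number its cells cyclically, and let $\sigma_h$ and $\mathbf z_h$ belong to the wall from cell $h$ to cell $h+1$. Going once around gives

$$(I-R)\mathbf u_1=\sum_{h=1}^4R_h\mathbf z_h,\qquad R=\sigma_4\sigma_3\sigma_2\sigma_1,\quad R_h=\sigma_4\cdots\sigma_{h+1}.\tag{3}$$

Three of the four mirrors are axis-parallel, and the fourth is tilted by $\arctan(\theta/2)$. So $R$ is a rotation by $\pm2\arctan(\theta/2)$, and $I-R$ is a rotation multiplied by a scalar of at least $\theta/2$.

**Lemma 2** Let $\epsilon\le L^{-6}$.

1. An $\epsilon$-clamp holds if both displacements are at most $\epsilon$.
2. Suppose $\epsilon$-clamps hold on the four inner walls of an anchor, and along a path of at most $2L$ steps from the anchor to a cell $v$. Then $|\mathbf u_v|\le L^5\epsilon$.

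**Proof** In (1), the left side of Eqn. 2 is at most $5\epsilon$.

For (2), a clamp forces the bisector of $\mathbf c_v$ and $\mathbf c_w$ to pass within $3\epsilon$ of both $\mathbf p_{-1}$ and $\mathbf p_1$. Reflecting $\mathbf c_v$ in this bisector gives $\mathbf c_w$, and reflecting it in the mirror gives $\mathbf o_w+\sigma\mathbf u_v$. Hence $|\mathbf z|=O(\epsilon)(1+|\mathbf u_v|)$.

Let $\mu$ be the largest displacement in the anchor, and start the numbering at a cell attaining it. Eqn. 3 gives $\mu=O(\epsilon/\theta)(1+\mu)$, so $\mu=O(L^4\epsilon)$. Each step of the path multiplies $1+|\mathbf u|$ by at most $1+O(\epsilon)$. Thus $|\mathbf u_v|=O(L^4\epsilon)$. ■

#### 2.1.3. Mirroring and adding grounds:

For $v=(i,j)$, define $x_v,y_v,e_v$ by

$$\mathbf u_v=\big((-1)^ix_v,\ (-1)^jy_v\big),\qquad e_v=\tfrac12(x_v^2+y_v^2).$$

Clamps have finite precision, so we also need reference values that are exact on one side.

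A *ground* is a vertical run of unmarked *served* cells, together with an anchor that has the top served cell as a lower corner. The opposite corner of the anchor is the marked one.

**Lemma 3** There is an absolute constant $\gamma>0$ with the following property. For either sign $\pm$, one can put pins at points $\mathbf p_h$ of the walls inside a ground so that:

1. If the pins hold and all displacements are at most $1/L$, then $\pm x_v\ge\gamma|\mathbf u_v|$ for every served cell $v$.
2. The pins can be satisfied with arbitrarily small displacements.

**Proof** Consider first one wall, between $v$ and $w$, and a vector $\mathbf a\ne\mathbf 0$. The three vectors $\mathbf o_w-\mathbf p_h$ span lines that are pairwise more than $26^\circ$ apart. Choose two of them, $\mathbf b_1$ and $\mathbf b_2$, whose lines are at least $13^\circ$ from the line of $\mathbf a$. Then $\mathbf a=\lambda_1\mathbf b_1+\lambda_2\mathbf b_2$ with $|\lambda_1|,|\lambda_2|=\Theta(|\mathbf a|)$.

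For the mirror point $\mathbf p=\mathbf o_w-\mathbf b_s$, where $s\in\{1,2\}$, we have

$$|\mathbf p-\mathbf c_w|^2-|\mathbf p-\mathbf c_v|^2=|\mathbf b_s+\mathbf u_w|^2-|\mathbf b_s+\sigma\mathbf u_v|^2=\langle\mathbf z,\ 2\mathbf b_s+\mathbf u_w+\sigma\mathbf u_v\rangle.$$

Put a pin at $\mathbf p$, choosing its owner so that this quantity must have the sign of $\lambda_s$. We call these two pins an *$\mathbf a$-wedge*. They imply $\lambda_s\langle\mathbf b_s,\mathbf z\rangle\ge-|\lambda_s||\mathbf z|/L$, and hence

$$\langle\mathbf a,\mathbf z\rangle\ \ge\ \sum_s|\lambda_s|\,|\langle\mathbf b_s,\mathbf z\rangle|-O(|\mathbf a||\mathbf z|/L)\ \ge\ \gamma|\mathbf a||\mathbf z|\tag{4}$$

for an absolute $\gamma>0$. Conversely, fix $\mathbf z^*$ with $\lambda_s\langle\mathbf b_s,\mathbf z^*\rangle>0$ for $s=1,2$. The wedge holds whenever $\mathbf z$ is a positive multiple of $\mathbf z^*$ and the displacements are small enough.

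Now let $\mathbf f$ be the horizontal unit vector with $\langle\mathbf f,\mathbf u_v\rangle=\pm x_v$ on the served cells. Number the anchor starting from the top served cell. By Eqn. 3, $\mathbf u_1=\sum_hS_h\mathbf z_h$, where each $S_h=(I-R)^{-1}R_h$ is an orthogonal matrix times the same scalar $\lambda>0$. Put an $(S_h^{\mathsf T}\mathbf f)$-wedge on wall $h$. Then Eqn. 4 gives

$$\langle\mathbf f,\mathbf u_1\rangle\ge\gamma\lambda\sum_h|\mathbf z_h|\ge\gamma|\mathbf u_1|.$$

Put an $\mathbf f$-wedge on the wall from each served cell $v$ to the served cell $w$ below it. There $\sigma\mathbf f=\mathbf f$, so inductively

$$\langle\mathbf f,\mathbf u_w\rangle=\langle\mathbf f,\mathbf u_v\rangle+\langle\mathbf f,\mathbf z\rangle\ge\gamma(|\mathbf u_v|+|\mathbf z|)\ge\gamma|\mathbf u_w|.$$

This proves (1). For (2), prescribe the defect $\delta\mathbf z^*$ on each wedged wall. As $I-R$ is invertible, there are displacements with these defects, and they are proportional to $\delta$. Let $\delta\to0$. ■

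We call the ground *positive* or *negative* according to the sign chosen.

#### 2.1.4. Adding row and column pins:

A *row* is a run of unmarked cells $(a,j),\dots,(b,j)$, where $(a-1,j)$ is served by a positive ground and $(b+1,j)$ by a negative ground. It has coefficients $\alpha_a,\dots,\alpha_b$ with $\|\alpha\|_1\le L^{-3}$. We omit the index $j$ within a row.

Set $s_{a-1}=0$ and $s_i=s_{i-1}-\alpha_i$. For $a-1\le i\le b$, let $\mathbf p=(2i+1,\ 2j+(-1)^{i+j}s_i)$. Expanding the squares shows that $\frac{(-1)^i}2\big(|\mathbf p-\mathbf c_i|^2-|\mathbf p-\mathbf c_{i+1}|^2\big)$ equals the quantity $g_i$ below. So a pin at $\mathbf p$ with the appropriate owner says

$$g_i:=(x_{i+1}-x_i)+s_i(y_{i+1}-y_i)+(-1)^i(e_i-e_{i+1})>0.\tag{5}$$

If the two ground cells have zero displacement, these terms add up to

$$F:=\sum_{i=a-1}^bg_i=\sum_{i=a}^b\alpha_iy_i+\sum_{i=a}^b(-1)^i(x_i^2+y_i^2).\tag{6}$$

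A *column pin* lies at the midpoint of the wall between unmarked cells $(i,j)$ and $(i,j+1)$. By the same expansion, we can choose its owner so that it says

$$(-1)^i(y_{i,j}-y_{i,j+1})+(-1)^{i+j}(e_{i,j+1}-e_{i,j})>0.\tag{7}$$

#### 2.1.5. Assembling the instance:

Introduce two more variables, a scale $X_0$ and a tolerance $\tau$. We give each column $i\in\{0,\dots,W-1\}$ a linear form $\phi_i$ in $\tau,X_0,\dots,X_{2m}$. This form is the intended value of $y$ throughout the column.

A *block* $[A,B]$ is four consecutive columns, starting at a multiple of four, with the forms $A+B,\ A,\ 0,\ B$. Over a block,

$$\sum(-1)^i\phi_i=0\qquad\text{and}\qquad\sum(-1)^i\phi_i^2=2AB.\tag{8}$$

The columns begin with the blocks $[\tau,0],[X_0,0],\dots,[X_{2m},0]$. The first column of each is the *register* of its variable. Then come the following groups of blocks, called *teeth*, each followed by a spacer block $[0,0]$:

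- one *scale tooth* $[\tau,0],[X_0,-X_0]$;
- for each condition (1), a *test tooth* $[A,B],[A',B'],[200\tau,-X_0]$.

The *comb* consists of rows at heights $1,\dots,H$ that span all $W$ columns, and of two short rows at heights $H+1$ and $H+2$ over each tooth. Vertically adjacent cells of the comb are joined by column pins.

Let $\Lambda$ be a linear form in symbols $Y_0,\dots,Y_{W-1}$. A row *checks* $\Lambda$ if $\alpha$ is $L^{-4}$ times the coefficient vector of $\Lambda$. In such a form, a variable stands for the symbol of its register. The rows are as follows.

- **(R1)** Row $1$ checks $\tau/L-\sum_i(-1)^iY_i$.
- **(R2)** Rows $2,\dots,H-1$ check, one each, the forms $\tau\pm(Y_i-\phi_i)$ for all $i$, the forms $X_0\pm X_h$ for $1\le h\le2m$, and $X_0-200\tau$. This defines $H$.
- **(R3)** Row $H$ checks $\sum(-1)^iY_i$ over the columns outside the teeth. The upper row of each tooth checks the same sum over that tooth.
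- **(R4)** The lower row of a test tooth has $\alpha=0$. The lower row of the scale tooth has coefficient $L^{-8}$ in its first column and $0$ elsewhere.

Attach a positive ground to the left of the $H$ long rows and a negative ground to their right, with the anchors pointing outward. Do the same for the two rows of each tooth. A ground is two cells wide, so the spacers keep the grounds disjoint.

Everything fits on the board $\{-2,\dots,W+1\}\times\{1,\dots,H+3\}$. Set $L=\max(L_0,W+4,H+3)$, and put an $L^{-13}$-clamp on every wall. Let $\mathcal U$ be the instance given by Lemma 1, with $k$ the number of cells.

The *reduced system* consists of all inequalities (5) and (7), with the displacements of ground cells set to zero. Its unknowns are the displacements of the comb.

### 2.2. $\mathcal U$ has a consistent set of size $\le k$ $\Rightarrow$ $\mathcal I$ has a realization

**Lemma 4** If $\mathcal U$ has a consistent set of size at most $k$, then the displacements of the comb are at most $L^{-8}$ and solve the reduced system.

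**Proof** By Lemmas 1 and 2, all pins hold and all displacements are at most $L^{-8}$. By Lemma 3, a ground cell with displacement $\mathbf u$ contributes at most $-\gamma|\mathbf u|+L^{-3}|\mathbf u|+|\mathbf u|^2\le0$ to the one $g_i$ in which it appears. Removing this contribution preserves $g_i>0$. ■

Fix such a solution, and let $M\le L^{-8}$ be its largest displacement. Every row has $F>0$, so $M>0$. Give each variable the value of $y$ in row $1$ of its register. This also gives each $\phi_i$ a value.

**Lemma 5** The values $X_1,\dots,X_{2m}$ realize $\mathcal I$.

**Proof** By Eqn. 6, a row at height $j$ that checks $\Lambda$ satisfies

$$\Lambda(y_{\cdot,j})>-L^5M^2.\tag{23}$$

In any row, Eqn. 5 gives $x_{i+1}-x_i\ge-2\|\alpha\|_1M-M^2$, and $x$ vanishes at both ends. Therefore

$$|x_i|\le L\,(2\|\alpha\|_1M+M^2)\le M/L.\tag{24}$$

Let $V=\sum|y_{i,j}-y_{i,j+1}|$, summed over all column pins. We first show that the columns are nearly constant.

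**Claim 1** $V\le\tau/L+2L^6M^2$. In particular, $\tau\ge-2L^7M^2$.

**Proof** Put $d_{i,j}=(-1)^i(y_{i,j}-y_{i,j+1})$. The forms in (R3) involve the top cell of each column exactly once. Adding Eqn. 23 for (R1) and for the fewer than $L$ rows in (R3) gives $\sum d_{i,j}<\tau/L+L^6M^2$. By Eqn. 7 we have $d_{i,j}>-M^2$, so $|d_{i,j}|\le d_{i,j}+2M^2$. There are at most $L^2$ terms. ■

Let $\Delta=|\tau|/L+2L^6M^2$, so that $V\le\Delta\le3M/L$. The forms in (R2) have coefficients of total size $O(1)$. By Eqn. 23 and Claim 1, each is therefore at least $-O(\Delta)$ when evaluated in row $1$. So for every cell $(i,j)$ of the comb and all $h\ge1$,

$$|y_{i,j}-\phi_i|\le\tau+O(\Delta),\qquad|X_h|\le X_0+O(\Delta),\qquad200\tau\le X_0+O(\Delta).\tag{25}$$

These bounds imply $\tau,X_0\ge-O(\Delta)$. Inspecting the blocks then gives

$$|\phi_i|\le4X_0+O(\Delta).\tag{26}$$

**Claim 2** $X_0\ge M/11$.

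**Proof** By Eqn. 24, a cell with displacement $M$ has $|y|\ge M/2$. By Eqns. 25 and 26, $|y|\le5X_0+O(M/L)$. ■

The scale tooth now forces the tolerance to dominate the second-order errors.

**Claim 3** $\tau\ge L^7M^2$.

**Proof** Suppose not. Then $|\tau|\le2L^7M^2$ by Claim 1. By Eqn. 25, each $y_{i,j}$ is within $O(L^7M^2)=O(M/L)$ of $\phi_i$.

Consider Eqn. 6 for the lower row of the scale tooth. Its first column has the form $\tau$, so the linear term is $L^{-8}\cdot O(L^7M^2)=O(M^2/L)$. By Eqns. 8 and 24, the quadratic terms sum to $-2X_0^2+O(M^2/L)$. Claim 2 now gives $F<0$, a contradiction. ■

Hence $\tau>0$ and $\Delta\le3\tau/L$. Since $L$ is large, Eqns. 25 and 26 give

$$|y_{i,j}-\phi_i|\le2\tau,\qquad\tau\le X_0/199,\qquad|\phi_i|\le5X_0.$$

It follows that $|y_{i,j}^2-\phi_i^2|\le21\tau X_0$.

Finally, consider the lower row of a test tooth. It has twelve cells and $\alpha=0$. By Eqn. 24 and Claims 2 and 3, we have $\sum x_i^2\le12L^2M^4\le\tau X_0$. So Eqns. 6 and 8 give

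$$0<F\le2(AB+A'B'-200\tau X_0)+(12\cdot21+1)\tau X_0<2(AB+A'B').$$

Every condition (1) therefore holds. ■

### 2.3. $\mathcal I$ has a realization $\Rightarrow$ $\mathcal U$ has a consistent set of size $k$

**Lemma 6** If $\mathcal I$ has a realization, then the reduced system has arbitrarily small solutions.

**Proof** Take a realization and choose $X_0>\max_{h\ge1}|X_h|$. Choose $\tau>0$ so small that $200\tau<X_0$ and that $AB+A'B'>200\tau X_0$ in every condition (1). On the comb, put

$$\bar y_{i,j}=\phi_i+(-1)^i(L-j)\zeta.$$

Fix $\zeta>0$ small enough that the following hold.

- Every row with $\alpha\ne0$ has $\sum\alpha_i\bar y_i>0$. For (R3), Eqn. 8 shows that this sum is a positive multiple of $\zeta$. For the other rows, it is already positive at $\zeta=0$.
- Every row with $\alpha=0$ has $\sum(-1)^i\bar y_i^2>0$. This holds at $\zeta=0$ by Eqn. 8.

Set $y=\delta\bar y$ and let $\delta\to0$. Hidden constants may now depend on everything except $\delta$.

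In a row, let $g_i^0$ and $F^0$ be the values of $g_i$ and $F$ when all $x$ are zero. Since $\sum g_i^0=F^0$, we can choose $x$ with $x_{a-1}=x_{b+1}=0$ and

$$x_{i+1}-x_i+g_i^0=\frac{F^0}{b-a+2}\qquad(a-1\le i\le b).$$

Then $g_i=F^0/(b-a+2)+O(\max_hx_h^2)$. If $\alpha\ne0$, then $F^0$ is positive of order $\delta$, and $x=O(\delta)$. If $\alpha=0$, then $F^0$ is positive of order $\delta^2$, and $x=O(\delta^2)$. In both cases $g_i>0$ for small $\delta$.

The left side of Eqn. 7 is $\delta\zeta+O(\delta^2)$, which is also positive. ■

Fix a solution with displacements at most $L^{-13}$. Its inequalities are strict, so they survive sufficiently small displacements of the grounds. By Lemma 3(2), we can choose such displacements, at most $L^{-13}$, so that the pins of the grounds hold. Leave all other cells at home. The clamps hold by Lemma 2(1), and Lemma 1(2) gives a consistent set of size $k$.

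### 2.4. Proofs of Theorem 1 and Corollary 1

**Proof** Consistency of $k$ labeled prototypes is expressed by a formula of polynomial size in their coordinates and labels. So the problem is in $\exists\mathbb R$.

In the reduction, $L=O(m^3)$, and the pins have a common denominator $L^{O(1)}$. After scaling, $\mathcal U$ has $n=m^{\Theta(1)}$ points with polynomially bounded integer coordinates, and it is computed in polynomial time. By Sections 2.2 and 2.3, it is a yes-instance exactly when $\mathcal I$ has a realization. Theorem 1 now follows from Theorem 3.

For Corollary 1, apply the reduction to the instances of Theorem 4. By Lemma 5, a realization can be read from $2m$ prototype coordinates by undoing the scaling, subtracting integers and changing signs. A solution with $b$-bit rational coordinates thus gives an integer realization with $O(m(b+\log m))$ bits per coordinate. Hence $b=2^{\Omega(m)}$.

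A solution with margin at least $2^{-b}$ lies on the board, and it stays consistent when rounded to $O(b+\log n)$ bits. This gives the bound on the margin. ■

## 3. Tight Lower Bound for $k$-Free-NNC

In the $r$-SUM problem, we are given sets $A_1,\dots,A_r$ of integers in $[-U,U]$, of total size $N$. The question is whether there are $a_h\in A_h$ with $\sum_ha_h=0$.

**Theorem 5** (Pătraşcu and Williams, 2010) Under ETH, $r$-SUM has no $f(r)\cdot N^{o(r)}$ time algorithm, even if $\log U=O(r\log N)$.

**Proof** We recall a short argument for this form of the result. By sparsification (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, ETH gives a $\delta>0$ such that SUBSET SUM on $m$ numbers of $O(m)$ bits cannot be solved in $O(2^{\delta m})$ time.

Split the numbers evenly into $r$ groups, and let $A_h$ be the set of subset sums of group $h$. Subtract the target from each element of $A_1$, and pad $A_1$ with $2^{\lceil m/r\rceil}$ numbers too large to be used. For fixed $r$ we have $N=\Theta(2^{m/r})$, and a large enough $r$ gives a contradiction. ■

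### 3.1. Construction of the $k$-Free-NNC instance

Take the board $\{-2,\dots,2r+2\}\times\{-1,0,1\}$, so that $k=6r+15$. Mark only the cell $(-2,-1)$, which creates an anchor. Set $L=\max(L_0,2r+5)$ and

$$\epsilon=\frac1{UL^{20}},\qquad\rho=L^5\epsilon,\qquad\omega=\frac\epsilon{2U},\qquad\nu=\frac\omega{L^2}.$$

Note that $\rho^2=2\omega L^{-10}$.

The cells $(2h,0)$ with $1\le h\le r$ are *choosers*. The cells $(i,1)$ with $1\le i\le2r+1$ are *adders*. All other cells are *fixed*. We use three kinds of pins.

- **Clamps.** Put an $\epsilon$-clamp on every wall, and a $(\nu^2L^{-6})$-clamp on every wall between two fixed cells.
- **Links.** Put a $\rho^2$-link at the midpoint of the wall below each adder. For $0\le i\le2r+1$, put a $\rho^2$-link at the point $\mathbf p$ of Section 2.1.4, taking $j=1$ and $s_i=-iL^{-4}$.
- **Choices.** Let $v=(2h,0)$. Remove from $(-2\rho,2\rho)$ all intervals $[\omega a-\nu,\omega a+\nu]$ with $a\in A_h$. For each remaining interval $(b,b')$, put two pins, owned by the cells $w_\pm=(2h\pm1,0)$, at
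$$\mathbf q_\pm=\mathbf o_v+\Big(\pm\big(1+\tfrac{bb'}4\big),\ \tfrac{b+b'}2\Big).$$

Apply Lemma 1 to obtain the instance $\mathcal U'$. For the choice pins, direct expansion gives

$$|\mathbf q_\pm-\mathbf c_v|^2-|\mathbf q_\pm-\mathbf o_{w_\pm}|^2=(y_v-b)(y_v-b')+x_v^2\mp2\big(1+\tfrac{bb'}4\big)x_v.\tag{27}$$

### 3.2. $\mathcal U'$ has a consistent set of size $\le k$ $\Rightarrow$ there is a zero sum

By Lemmas 1 and 2, all pins hold and all displacements are at most $\rho$. The displacements of fixed cells are at most $\nu^2/L\le\rho^2$.

The choice pins imply that both expressions in Eqn. 27 are at least $-O(\nu^2/L)$. For one of the two signs, the terms in $x_v$ sum to at most zero. Hence $(y_v-b)(y_v-b')>-\nu^2$ for every remaining interval $(b,b')$.

If $y_v$ were more than $2\nu$ from every $\omega a$ with $a\in A_h$, it would lie in such an interval, at least $\nu$ from both ends. This is impossible, so there are $a_h\in A_h$ with $|y_{2h,0}-\omega a_h|\le2\nu$.

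By Eqn. 2, the links below the adders give $y_{i,1}=y_{i,0}+O(\rho^2)$. The other links give $g_i=O(\rho^2)$. Summing these as in Eqn. 6, with every $\alpha_i=L^{-4}$, yields $\sum_{i=1}^{2r+1}y_{i,1}=O(L^5\rho^2)$. Therefore

$$\omega\Big|\sum_ha_h\Big|\le2r\nu+O(L^5\rho^2)<\omega,$$

and the integer $\sum_ha_h$ is zero.

### 3.3. There is a zero sum $\Rightarrow$ $\mathcal U'$ has a consistent set of size $k$

Suppose $\sum_ha_h=0$. Set $y_{2h,0}=y_{2h,1}=\omega a_h$, and let every other $y$ be zero. Starting from $x_{0,1}=0$, define

$$x_{i+1,1}=x_{i,1}-s_i(y_{i+1,1}-y_{i,1})\qquad(0\le i\le2r+1),$$

and let every other $x$ be zero. The recursion ends at $x_{2r+2,1}=-L^{-4}\omega\sum_ha_h=0$, so all fixed cells are at home.

We have $|y|\le\epsilon/2$ and $|x|\le\epsilon L^{-2}$ everywhere, so all clamps hold. At each $\rho^2$-link the linear terms vanish, and the left side of Eqn. 2 is at most $\rho^2$. The choice pins hold by Eqn. 27, because $x_v=0$ and $y_v\notin[b,b']$. Lemma 1(2) gives a consistent set of size $k$.

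### 3.4. Proof of Theorem 2

**Proof** The instance $\mathcal U'$ is computed in polynomial time. It has $k=6r+15$ and $N\le n=O(r(r+N))$. After scaling to integers, its coordinates have $O(\log U+\log L)=O(k\log n)$ bits. By Sections 3.2 and 3.3, an $f(k)\cdot n^{o(k)}$ time algorithm would contradict Theorem 5. ■

The board of $\mathcal U'$ has only three rows, so it has separators of constant size. They do not help, because one free prototype can store a partial sum of all the choices to its left.

**Remark 1** Give each prototype a bias that is added to its squared distance. With one prototype per class, consistency is then the same as separability by a multiclass linear classifier, which is a linear program. Removing the biases thus takes the problem from P to $\exists\mathbb R$-complete.

**Remark 2** For the $\ell_1$ and $\ell_\infty$ metrics, $k$-Free-NNC is in NP. One guesses the labels, the nearest prototypes and the linear piece of every distance, and then solves a linear system of inequalities. So Theorem 1 does not extend to these metrics unless $\mathrm{NP}=\exists\mathbb R$. We leave open whether Theorem 2 holds for polynomially bounded coordinates.

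## References

M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is ∃ℝ-complete. In *NeurIPS*, 2021.

M. Abrahamsen, T. Miltzow, and N. Seiferth. Framework for ∃ℝ-completeness of two-dimensional packing problems. In *FOCS*, 2020.

K. Adiprasito, A. Padrol, and L. Theran. Universality theorems for inscribed polytopes and Delaunay triangulations. *Discrete Comput. Geom.*, 54, 2015.

P. K. Agarwal and C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33, 2002.

P. F. Ash and E. D. Bolker. Recognizing Dirichlet tessellations. *Geom. Dedicata*, 19, 1985.

D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is ∃ℝ-complete. In *NeurIPS*, 2023.

A. Biniaz, S. Cabello, P. Carmi, J.-L. De Carufel, A. Maheshwari, S. Mehrabi, and M. Smid. On the minimum consistent subset problem. In *WADS*, 2019.

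L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.

C.-L. Chang. Finding prototypes for nearest neighbor classifiers. *IEEE Trans. Computers*, 23, 1974.

R. Chitnis. Refined lower bounds for nearest neighbor condensation. In *ALT*, 2022.

R. Connelly and W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 9, 1996.

J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. In *STOC*, 1989.

I. A. D. Gunn and L. I. Kuncheva. Bounds for the VC dimension of 1NN prototype sets. arXiv:1902.02660, 2019.

P. Hajnal, Z. Liu, and G. Turán. Nearest neighbor representations of Boolean functions. *Inf. Comput.*, 285, 2022.

P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory*, 14, 1968.

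D. Heath and S. Kasif. The complexity of finding minimal Voronoi covers with applications to machine learning. *Comput. Geom.*, 3:289–305, 1993.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

T. Kohonen. The self-organizing map. *Proc. IEEE*, 78, 1990.

D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *SoCG*, 2014.

J. Matoušek. Intersection graphs of segments and ∃ℝ. arXiv:1406.2636, 2014.

T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. In *FOCS*, 2021.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Springer, 1988.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

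J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13, 1992.

M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.

P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.

G. T. Wilfong. Nearest neighbor problems. In *SoCG*, 1991.
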